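# The Local Error of the Gridge Algorithm in Gaussian Weighted $L^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The pure greedy algorithm over all ridge functions (the gridge algorithm) is run in the Gaussian weighted space $L^2$ on $\mathbf R^d$, $d\ge2$. Its error is measured in $L^p$, $1\le p\le 2$, on a fixed ball. The targets have norm at most one and best polynomial approximations $E_n(f)\le n^{-r}$. We show that the worst-case error of the best of the first $N$ approximants has the exact order
$$(N\log^{2r}N)^{-2r/(4r+d-1)} .$$
The lower bound comes from a polynomial which each greedy step merely rotates and rescales. A second construction gives a single function with this lower bound, up to a power of $\log N$, for infinitely many $N$. If the directions are drawn at random instead of being optimized, the root mean square local error is smaller than this order by a power of $N$.

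## Introduction

This paper determines how well the gridge algorithm, run in a Gaussian metric, can approximate its target on a bounded set. The algorithm is the abstract form, studied by Huber [7], of the projection pursuit regression of Friedman and Stuetzle [6]. Jones [8] proved its convergence in norm. Maiorov, Oskolkov and Temlyakov [12] estimated its error on the unit ball through the best polynomial approximations $E_n(f)$. Kozarev [10] carried their method over to the Gaussian weight. He showed that in the plane $E_n(f)=O(n^{-r})$ implies an error $O(\log^{-r}N)$ after $N$ steps.

The reason for the logarithm is well understood. The harmonic polynomial $\operatorname{Re}(x_1+ix_2)^n$ has exponentially small correlation with every ridge function; see Donoho and Johnstone [5] and, in the language of tensors, [1], [11]. This polynomial, however, lives at a distance of order $\sqrt n$ from the origin, on a set of exponentially small Gaussian measure. We therefore ask how far Kozarev's estimate can be improved in the region where the measure is concentrated.

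The answer is the power $N^{-\beta}$, $\beta=2r/(4r+d-1)$, with a logarithmic factor which we also determine. In particular the exponent stays below $1/2$, however large $r$ is. Our lower bound holds for each of the first $N$ approximants. The matching upper bound holds in the mean over the steps between $N$ and $2N$, and hence for most of them. We do not prove it for every individual step.

The proofs in [10] and [12] bound the error in the best direction by the error in an average direction. Locally, and over many steps, this comparison is reversed: random directions achieve the larger exponent $\min\{1/2,\,2r/(d-1)\}$.

The sharp lower bounds for the general greedy algorithm (see [9] and its references) concern the Hilbert norm and use dictionaries built for the purpose. Here the dictionary is given, and the difficulty is to control its exact maximizers for a very large number of steps. Greedy and random orderings of general projections are compared in [13], and last iterates of random schemes are studied in [4], [14]. We know of no earlier estimate of the local error in the Gaussian setting beyond what the global one implies.

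## Preliminaries

We fix $d\ge2$ and $r>0$, and work with real functions. Put $\gamma(x)=e^{-\pi|x|^2}$. The norm and inner product of $L^2(\gamma)=L^2(\mathbf R^d,\gamma)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Measures on spheres and circles have total mass one. The letter $B$ denotes an open ball, and $L^p(B)$ refers to Lebesgue measure. Constants $c,C>0$ may depend on $d$, $r$, $B$ and the norm under discussion.

Let $H_n$ be the orthonormal Hermite polynomials for $e^{-\pi t^2}$, with positive leading coefficients. Let $\mathcal H_n$ be the span of the products $H_\nu(x)=\prod H_{\nu_i}(x_i)$ with $|\nu|=n$. For $\theta\in\mathbf S^{d-1}$ write $K_\theta(x)=H_n(x\cdot\theta)$; the degree will be clear from the context. The addition formula gives
$$K_\theta=\sum_{|\nu|=n}\Big(\frac{n!}{\nu!}\Big)^{1/2}\theta^\nu H_\nu ,\qquad \langle K_\theta,K_{\theta'}\rangle=(\theta\cdot\theta')^n .\tag{1}$$
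As in [10], $a_n(f,\theta)=\langle f,K_\theta\rangle$ is called the momentum of $f$ of degree $n$. Let $P_\theta$ be the orthogonal projection onto the ridge functions with direction $\theta$. By [10, Lemma 2], $P_\theta f$ has the profile
$$\sum_{n\ge0}a_n(f,\theta)H_n(t)=e^{\pi t^2}\int_{x\cdot\theta=t}f\gamma\,dx' .\tag{2}$$
Put $\|f\|_D=\max_\theta\|P_\theta f\|$. Since $P_\theta$ preserves each $\mathcal H_n$, deleting some of the components of $f$ in these spaces does not increase $\|f\|_D$.

For any sequence of directions let $T_0=I$ and $T_{j+1}=(I-P_{\theta_j})T_j$. The two terms in
$$T_{j+1}g-g=(I-P_{\theta_j})(T_jg-g)-P_{\theta_j}g$$
are orthogonal. Hence
$$\|T_jg-g\|^2\le\sum_{i<j}\|P_{\theta_i}g\|^2\le j\|g\|_D^2 .\tag{3}$$

The gridge algorithm has the residuals $f_j=T_jf$, where $\theta_j$ maximizes $\|P_\theta f_j\|$. Its approximants are $G_j(f)=f-f_j$. Each admissible sequence of maximizers is called a branch. On every branch $\|f_{j+1}\|^2=\|f_j\|^2-\|f_j\|_D^2$.

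Let $E_m(f)$ be the distance in $L^2(\gamma)$ from $f$ to the polynomials of degree at most $m$, and let
$$|f|_r=\max\Big\{\|f\|,\ \sup_{m\ge1}m^rE_m(f)\Big\}.$$
The operators $T_j$ contract each $\mathcal H_n$, so they do not increase this norm.

We need two standard estimates. The operator $L=-\frac1{2\pi}\Delta+x\cdot\nabla$ acts on $\mathcal H_n$ as multiplication by $n$, so $E_m(g)\le m^{-l}\|L^lg\|$ for $g\in C_c^\infty$. With $l=\lceil r\rceil$ and any $\omega\ge1$ this gives
$$|g|_r\le\omega^{2r}\max\{\|g\|,\ \omega^{-2l}\|L^lg\|\}.\tag{4}$$
Also $(H_ne^{-\pi t^2})'=-\sqrt{2\pi(n+1)}\,H_{n+1}e^{-\pi t^2}$. Thus, in any dimension, a polynomial $g$ of degree at most $m$, $m\ge1$, satisfies
$$\|\partial^\nu(g\gamma)\|_{L^2(dx)}\le C_\nu m^{|\nu|/2}\|g\|.\tag{5}$$

Finally, let $n$ be even and $e(\phi)=(\cos\phi,\sin\phi,0,\dots,0)$. Write
$$\cos^n\phi=\sum_m b_me^{im\phi},\qquad b_m=2^{-n}\binom n{(n+m)/2},$$
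where $m$ runs over the even integers in $[-n,n]$. The $b_m$ form the distribution of a sum of $n$ random signs. Therefore
$$b_m\le e^{-m^2/(2n)},\qquad \sum b_mm^2=n,\qquad \sum b_mm^4\le3n^2 .\tag{6}$$
We call $u=\int\mu(\phi)K_{e(\phi)}\,d\phi$ a planar element of $\mathcal H_n$. By (1),
$$a_n(u,e(\phi))=\sum_m b_m\hat\mu_me^{im\phi},\qquad \|u\|^2=\sum_m b_m|\hat\mu_m|^2 .\tag{7}$$
If $(\theta_1,\theta_2)=s(\cos\phi,\sin\phi)$, then $a_n(u,\theta)=s^na_n(u,e(\phi))$. Every real trigonometric polynomial with even frequencies in $[-n,n]$ is the momentum of exactly one planar element.

## Estimates of the Local Error

Put
$$\beta=\frac{2r}{4r+d-1},\qquad p_0=\frac2{1+2\beta}\in(1,2),\qquad \varepsilon_N=(N\log^{2r}N)^{-\beta}.$$

**Theorem 1.** *Let $X=L^p(B)$ with $1\le p\le2$, or $X=L^p(\gamma)$ with $1\le p<p_0$. For all sufficiently large $N$ the following hold.*

*(i) If $|f|_r\le1$, then on every branch*
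$$\frac1N\sum_{j=N}^{2N-1}\|f-G_j(f)\|_X^2\le C\varepsilon_N^2 .$$

*(ii) There is $f\in C^\infty$, depending on $N$, with $|f|_r\le1$, such that on every branch*
$$\|f-G\|_X\ge c\,\varepsilon_N$$
*for every convex combination $G$ of $G_0(f),\dots,G_N(f)$.*

*Consequently, however the branches are chosen,*
$$\sup_{|f|_r\le1}\ \min_{j\le N}\|f-G_j(f)\|_X\asymp\varepsilon_N .$$

**Theorem 2.** *There is a single function $f$ with $|f|_r\le1$ and the following property. For every ball $B$ there are infinitely many $N$ such that on every branch*
$$\min_{j\le N}\|f-G_j(f)\|_{L^1(B)}\ge N^{-\beta}\log^{-6r-6}N .\tag{8}$$

**Theorem 3.** *Let the directions $\theta_j$ be independent and uniformly distributed, and let $|f|_r\le1$. Then for $N\ge2$*
$$\big(\mathbf E\|T_Nf\|_{L^2(B)}^2\big)^{1/2}\le CN^{-\min\{1/2,\ 2r/(d-1)\}},$$
*with an extra factor $\log N$ when $4r=d-1$.*

The exponent in Theorem 3 always exceeds $\beta$, and it equals $2\beta$ when $4r=d-1$. The last theorem shows that $p_0$ cannot be increased.

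**Theorem 4.** *If $p_0\le p<2$, then, however the branches are chosen,*
$$\sup_{|f|_r\le1}\ \min_{j\le N}\|f-G_j(f)\|_{L^p(\gamma)}=N^{-(1/p-1/2)+o(1)} .$$

**Remark.** The examples in Theorems 1 and 2 are built from two pieces. One is an oscillating bump in $B$ whose correlation with all ridge functions is small. The other is a polynomial which lives far from $B$ and offers a larger gain at every step. The task is to show that the directions chosen for the polynomial stay away from those which would remove the bump. For Theorem 1 we find an exact orbit of the algorithm and prove that it is stable. For Theorem 2 we must tolerate large perturbations, and we use an exponentially weighted energy in the spirit of Agmon [2].

The bump is described by the following lemma, whose proof is in the Appendix.

**Lemma 1.** *For an unbounded set of $\lambda$, let $x_0\in\mathbf R^d$ and $\psi\in C_c^\infty(B)$ be given, both depending on $\lambda$. Assume that*
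$$\|\psi\|\ge c,\qquad \operatorname{dist}(x_0,\operatorname{supp}\psi)\ge c,\qquad \|\psi\|_{C^k}\le C_k\log^k\lambda\quad(k\ge0).$$
*Put $A=\lambda^{(d-1)/2}$ and $V=A\psi(x)\cos(\lambda|x-x_0|^2)$. Then for every fixed $M$ and all large $\lambda$:*

*(a) $\|V\|_D\le C$. If the line $x_0+\mathbf R\theta$ misses $\operatorname{supp}\psi$, then $\|P_\theta V\|\le\lambda^{-M}$.*

*(b) $|V|_r\le CA\,(\lambda(1+|x_0|))^{2r}$.*

*(c) Let $\sigma\ge A^{-1/2}$ and $\|y\|\le1$. Let $g$ be a polynomial of degree at most $\lambda$ with $\|g\|\le\lambda^M$. Then $\|\sigma V+g+y\|_{L^1(B)}\ge c\sigma A$.*

We begin with the upper bound. For $0<\tau\le1$ put $\|g\|_{(\tau)}^2=\int g^2\gamma^{1+\tau}dx$. Then, using Hölder's inequality for the second estimate,
$$\|g\|_{L^2(B)}\le C\|g\|_{(1)},\qquad \|g\|_{L^p(\gamma)}\le C\|g\|_{(\tau)}\quad\text{if }\tau<2/p-1 .\tag{9}$$

**Lemma 2.** *If $g$ is a polynomial of degree at most $m$, $m\ge 1$, then*
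$$\|g\|_{(1)}^2\le Cm^{(d-1)/2}\int_{\mathbf S^{d-1}}\|P_\theta g\|^2d\theta .\tag{10}$$
*If $g$ is any function with $|g|_r\le1$, and $\tau\ne2\beta$, then $\|g\|_{(\tau)}\le C\|g\|_D^{\min\{\tau,2\beta\}}$.*

**Proof.** Let $h_\theta$ be the profile of $P_\theta g$ multiplied by $e^{-\pi t^2}$. By (2), $\widehat{g\gamma}(s\theta)=\hat h_\theta(s)$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\|g\|_{(1)}^2=c\iint|s|^{d-1}|\hat h_\theta(s)|^2ds\,d\theta\le C\int\|h_\theta\|_{L^2(dt)}\|h_\theta^{(d-1)}\|_{L^2(dt)}\,d\theta .$$
Now (5) in dimension one yields (10).

For the second statement write $g=\sum_{l\ge0}g^{(l)}$. Here $g^{(0)}$ collects the Hermite degrees $0$ and $1$, and $g^{(l)}$, $l\ge1$, collects those in $(2^{l-1},2^l]$. Put $\delta=\|g\|_D$. Then $\|g^{(l)}\|\le C2^{-lr}$ and $\|g^{(l)}\|_D\le\delta$. We have $\|\cdot\|_{(\tau)}\le\|\cdot\|_{(1)}^\tau\|\cdot\|^{1-\tau}\le\|\cdot\|$, so (10) gives
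$$\|g^{(l)}\|_{(\tau)}\le C\min\big\{2^{-lr},\ \delta^\tau2^{l(\tau(d-1)/4-(1-\tau)r)}\big\}.$$
The coefficient of $l$ in the second bound has the sign of $\tau-2\beta$. If $\tau<2\beta$, the sum over $l$ is $O(\delta^\tau)$. If $\tau>2\beta$, we split the sum at $2^l=\delta^{-4/(4r+d-1)}$ and obtain $O(\delta^{2\beta})$. ∎

We also need Kozarev's global estimate in every dimension. A classical bound for tensors is enough for this.

**Lemma 3.** *Polynomials $g$ of degree at most $m$ satisfy $\|g\|^2\le d^{m+1}\|g\|_D^2$. If $|f|_r\le1$, then $\|f_N\|\le C\log^{-r}N$ for $N\ge2$.*

**Proof.** Let $g\in\mathcal H_n$. By (1), $a_n(g,\cdot)$ is the form of a symmetric tensor whose $d^n$ entries have sum of squares $\|g\|^2$. Banach's theorem [3] says that a symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal. So each entry is at most $\|g\|_D$ in absolute value. Summation over $n\le m$ proves the first statement.

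Some $j<N$ has $\|f_j\|_D^2\le1/N$. Hence $\|f_N\|^2\le\|f_j\|^2\le d^{m+1}/N+m^{-2r}$. For large $N$ take $m=\lfloor\frac12\log_dN\rfloor$. ∎

**Proof of Theorem 1(i).** By (9) and Lemma 2, with a suitable $\tau>2\beta$, we have $\|f_j\|_X\le C\|f_j\|_D^{2\beta}$. By Lemma 3,
$$\frac1N\sum_{j=N}^{2N-1}\|f_j\|_D^2\le\frac{\|f_N\|^2}N\le\frac C{N\log^{2r}N}.$$
Since $2\beta<1$, Jensen's inequality finishes the proof. ∎

The proof also identifies a good approximant. It suffices to take the $j\in[N,2N)$ for which the next ridge term has the smallest norm.

## A Rotating Polynomial

**Lemma 4.** *For every large even $n$ there are a planar $U\in\mathcal H_n$ with $\|U\|\le2^{n/2}$, and numbers*
$$\rho=1-(4+o(1))2^{-n},\qquad \alpha=\frac\pi n+O(n^{-2}2^{-n}),$$
*such that $a(\phi)=a_n(U,e(\phi))$ satisfies*
$$a(0)=1,\qquad a(\phi)-\cos^n\phi=-\rho\,a(\phi-\alpha).\tag{11}$$
*Moreover:*

*(a) $a\ge-0.6$ everywhere, and $a(\phi)\le0.8$ if $\operatorname{dist}(n\phi,2\pi\mathbf Z)\ge1$;*

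*(b) $a(\phi)\le\cos^n\phi$ for $|\phi|\le1/n$;*

*(c) $a(\phi)\le1-1/n$ for $1/n\le|\phi|\le\pi/2$.*

Thus $H_n(x_1)$ is the unique best ridge approximant of $U$. The residual is $U$ itself, rotated by $\alpha$ and multiplied by $-\rho$.

**Proof.** We use the highest Fourier coefficient $z$ of $a$ as a parameter. For complex $z$ with $|z-\frac14|\le\frac18$ define $\rho>0$ and $\alpha$ by
$$\rho e^{-i(n\alpha-\pi)}=1-2^{-n}/z,\qquad |n\alpha-\pi|<\pi/2 .\tag{12}$$
Put
$$q_z(\phi)=\sum_{|m|<n}\frac{b_me^{im\phi}}{1+\rho e^{-im\alpha}},\qquad a(\phi)=q_z(\phi)+2\operatorname{Re}(ze^{in\phi}).$$
We check below that the denominators do not vanish. The function $a$ is real. Since $z(1+\rho e^{-in\alpha})=b_n$, it satisfies the functional equation in (11).

Let $h=\pi/(2n)$. For even $m$ with $|m|<n$ we have $\cos mh\ge2/n$ and
$$1+\rho e^{-im\alpha}=2e^{-imh}\cos mh+O(2^{-n}).$$
Hence, uniformly in $z$, the function $q_z(\phi)$ differs from $Q(\phi+h)$ by an exponentially small amount in $C^2$, where
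$$Q(y)=\frac12\sum_{|m|<n}\frac{b_m\cos my}{\cos mh}.$$
Write $2Q(y)=\cos^ny+\Omega(y)$. For $|m|\le n/2$ we have $0\le\sec mh-1\le Cm^2/n^2$. By (6) the other frequencies contribute exponentially little, and
$$|\Omega|\le C/n,\qquad|\Omega''|\le C,\qquad |Q''|\le Cn .\tag{13}$$
The functions $Q$ and $\Omega$ are even, so $Q'(h)=O(1)$. Directly from the definition, $Q(h)=\frac12-2^{-n}$.

The conditions $a(0)=1$ and $a'(0)=0$ are equivalent to
$$z=\tfrac12(1-q_z(0))+\tfrac i{2n}q_z'(0).$$
The right side is continuous in $z$. Its real part is $\frac14+O(n^{-2})$ and its imaginary part is $O(1/n)$. Brouwer's theorem gives a solution $z$, which we now fix. Then $1/z=4+O(1/n)$, and (12) gives the stated estimates of $\rho$ and $\alpha$.

Let $U$ be the planar element with momentum $a$. By (11), $\|U\|^2-1=\|U-K_{e(0)}\|^2=\rho^2\|U\|^2$. Hence $\|U\|^2=(\frac18+o(1))2^n$.

By (13),
$$a(\phi)=\tfrac12\cos n\phi+\tfrac12\cos^n(\phi+h)+O(1/n).\tag{14}$$
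This proves (a), because $n$ is even and $\frac12(1+\cos1)<0.78$.

For $|\phi|\le1/n$ we have $a''(\phi)=-\frac12n^2\cos n\phi+O(n)\le-n^2/4$. Therefore
$$a(\phi)\le1-n^2\phi^2/8\le1-n\phi^2/2\le\cos^n\phi ,$$
which is (b).

To prove (c), choose $y\in[-\pi/2,\pi/2]$ congruent to $\phi+h$ modulo $\pi$. If $|y|<2h$, then $-3\pi/2<n\phi<\pi/2$ and $|n\phi|\ge1$, so (a) applies. If $|y|>n^{-1/2}$, then $\cos^ny\le e^{-1/2}$, and (14) gives $a(\phi)<0.9$. In the remaining case $2h\le|y|\le n^{-1/2}$ we have
$$\cos^ny\le e^{-ny^2/2}\le1-\tfrac38ny^2,\qquad \cos^nh\ge1-\tfrac18ny^2,\qquad |\Omega(y)-\Omega(h)|\le Cy^2 .$$
Since $2|z|=\frac12+O(n^{-2})$, it follows that
$$a(\phi)\le1+Q(y)-Q(h)+O(n^{-2})\le1-\frac{ny^2}8+O(y^2)\le1-\frac{\pi^2}{9n}<1-\frac1n .\qquad∎$$

**Proof of Theorem 1(ii).** It suffices to treat $X=L^1(B)$. Choose an even $n$ with $N\le2^n<4N$, and take $U$ from Lemma 4. Define $\delta$ and $\lambda$ by
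$$\delta=N^{-1/2}\log^{-r}N,\qquad \delta\lambda^{2r+(d-1)/2}=1 .$$
Then $\log\lambda\asymp n$ and $\delta\lambda^{(d-1)/2}=\delta^{2\beta}=\varepsilon_N$.

Fix a nonzero $\psi_0\in C_c^\infty(B)$ which vanishes near $\{x_1=x_2=0\}$. Fix also a nonzero smooth $\pi$-periodic function $\chi$ which vanishes on $[-1.2,1.2]$. Lemma 1 applies to
$$x_0=0,\qquad \psi(x)=\psi_0(x)\,\chi(n\arg(x_1+ix_2)).$$
Indeed, the derivative bounds hold because $n\asymp\log\lambda$, and $\|\psi\|^2$ tends to $\|\psi_0\|^2$ times the mean of $\chi^2$.

Let $V$ be the resulting function. Fix a constant $\sigma>0$ with $\sigma\|V\|_D\le e^{-5}/10$, and put $\eta=N^{-3}$. Lemma 1(a) gives
$$\sigma\|P_\theta V\|\le\eta\quad\text{if }(\theta_1,\theta_2)=s(\cos\phi,\sin\phi)\text{ and }\operatorname{dist}(n\phi,\pi\mathbf Z)\le1.1 .\tag{15}$$

We run the algorithm on $F=U+\sigma V$. Let $U_j$ be the planar element with momentum $(-\rho)^ja(\phi-j\alpha)$, and let $K_j=(-1)^jK_{e(j\alpha)}$. By Lemma 4, for $j\le N$,
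$$U_{j+1}=U_j-\rho^jK_j,\qquad \langle U_j,K_j\rangle=\|U_j\|_D=\rho^j\in[e^{-5},1],\qquad nj\alpha=j\pi+O(1/n).$$
Write the residuals as $F_j=U_j+\sigma V+y_j$. We claim that on every branch
$$\|y_j\|^2\le6j\eta,\qquad j\le N .\tag{16}$$

This is true for $j=0$. Assume it for some $j<N$, so that $\|y_j\|=O(1/N)$. Write $F_{j+1}=F_j-tg$, where $g$ is a ridge function of norm one and $t=\langle F_j,g\rangle=\|F_j\|_D\le2$. The direction of $K_j$ satisfies the condition in (15), so
$$t\ge\langle F_j,K_j\rangle\ge\rho^j-\eta+\langle y_j,K_j\rangle .\tag{17}$$

Let $\theta$ be the direction of $g$. Changing its sign if necessary, write
$$(\theta_1,\theta_2)=s(\cos(j\alpha+\phi),\sin(j\alpha+\phi)),\qquad 0\le s\le1,\quad|\phi|\le\pi/2 .$$
With $\zeta=(-1)^js^n\langle g,K_\theta\rangle\in[-1,1]$ we have
$$\langle U_j,g\rangle=\rho^j\zeta a(\phi),\qquad \langle U_{j+1},g\rangle=\rho^j\zeta\,(a(\phi)-\cos^n\phi).$$
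From (17),
$$\rho^j\zeta a(\phi)+\sigma\langle V,g\rangle\ge\rho^j-O(1/N).\tag{18}$$

We use (18) twice. By the choice of $\sigma$ it first gives $\zeta a(\phi)>0.8$. By Lemma 4(a), $\zeta>0$ and $\operatorname{dist}(n\phi,2\pi\mathbf Z)<1$. Thus (15) applies to $\theta$, and $\sigma|\langle V,g\rangle|\le\eta$. Now (18) gives $a(\phi)\ge1-O(1/N)$. By Lemma 4(c), $|\phi|<1/n$. By Lemma 4(b),
$$\langle U_{j+1},g\rangle\le0 .$$

We have $y_{j+1}=y_j-tg+\rho^jK_j$, together with
$$\langle y_j,g\rangle\ge t-\langle U_j,g\rangle-\eta,\qquad \langle y_j,K_j\rangle\le t-\rho^j+\eta .$$
Consequently
$$\begin{aligned}\|y_{j+1}\|^2-\|y_j\|^2&=-2t\langle y_j,g\rangle+2\rho^j\langle y_j,K_j\rangle+t^2-2t\rho^j\langle g,K_j\rangle+\rho^{2j}\\&\le-(t-\rho^j)^2+2t\langle U_{j+1},g\rangle+2\eta(t+\rho^j)\le6\eta .\end{aligned}$$
This proves (16).

Every convex combination of $F_0,\dots,F_N$ therefore has the form $\sigma V+u+y$, with $u\in\mathcal H_n$, $\|u\|\le2^{n/2}$ and $\|y\|\le1$. By Lemma 1(c) its norm in $L^1(B)$ is at least $cA=c\,\varepsilon_N/\delta$. On the other hand, Lemma 1(b) gives
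$$|\delta F|_r\le\delta\,2^{n/2}n^r+C\delta A\lambda^{2r}\le C .$$
The algorithm is homogeneous, so a fixed multiple of $\delta F$ is the required function. ∎

## An Individual Function

To combine examples for different $N$, we must allow for the steps spent on removing the earlier ones. Those steps cause perturbations that are too large for (16), so we use a different polynomial.

In this section $k$ is a large even integer, and
$$n=k^4,\qquad \kappa=8k^{-3},\qquad N=\lfloor2^k/(48k)\rfloor .$$
Define an operator on $\mathcal H_n$ by $\Gamma H_\nu=(1-\kappa)^{\nu_1}H_\nu$. Put $\mathcal E(u)=\langle\Gamma u,u\rangle$, so that $0\le\mathcal E(u)\le\|u\|^2$. Let $\Lambda=\operatorname{diag}(1-\kappa,1,\dots,1)$ and $\tilde\theta=\Lambda\theta/|\Lambda\theta|$. By (1),
$$\Gamma K_\theta=|\Lambda\theta|^nK_{\tilde\theta},\qquad W(\theta):=\mathcal E(K_\theta)=(1-\kappa\theta_1^2)^n\le|\Lambda\theta|^n\le1 .\tag{19}$$

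**Lemma 5.** *There is $u\in\mathcal H_n$ with $\|u\|_D\le2$, $\|u\|^2\le2^{k+1}$ and $\mathcal E(u)\le1$ which has the following property. For any sequence of directions put $u_j=T_ju$ and $D_j=\|u_j\|_D$. Then for $j\le N$ we have $D_j\ge1/(6k)$ and*
$$\mathcal E(u_{j+1})-\mathcal E(u_j)\le-\tfrac18D_j^2W(\theta_j)+\begin{cases}0,&\|P_{\theta_j}u_j\|\ge D_j/2,\\ \frac32D_j^2,&\text{otherwise.}\end{cases}\tag{20}$$

**Proof.** Let $l$ be the least nonnegative even integer with $b_l\le2^{-k}$. Then $l>0$, and $l=O(k^{5/2})$ by (6). For $|m|\le l+k$ we have
$$\frac{b_{m+2}}{b_m}=\frac{n-m}{n+m+2}=1+O(k^{-3/2}).$$
Hence $b_m=(1+o(1))2^{-k}$ whenever $\big||m|-l\big|\le k$.

Let $u$ be the planar element with
$$\mu(\phi)=2^k\cos(l\phi)\cos^k\phi .$$
The function $\mu$ has at most $2k+2$ nonzero Fourier coefficients. They are positive, their sum is $2^k$, and their indices are even and lie in the range just described. By (7),
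$$\|u\|_D\le2,\qquad 2^k/(3k)\le\|u\|^2\le2^{k+1}.$$
Further, $|\mu(\phi)|W(e(\phi))^{1/2}\le1$. This is clear if $|\cos\phi|\le\frac12$, and otherwise $W^{1/2}\le e^{-\kappa n/8}=e^{-k}$. The triangle inequality for $\mathcal E^{1/2}$ gives $\mathcal E(u)\le1$.

By (3), $\|u_j-u\|^2\le4N\le\|u\|^2/4$. Therefore
$$\frac{2^k}{6k}\le\frac{\|u\|^2}2\le\langle u_j,u\rangle=\int\mu(\phi)\,a_n(u_j,e(\phi))\,d\phi\le2^kD_j .$$
This is the lower bound for $D_j$. It also shows that $\|u_j\|\le\|u\|\le e^kD_j$.

Restrict $a_n(u_j,\cdot)$ to any great circle. By (7) and rotation invariance, its $m$-th Fourier coefficient has modulus at most
$$b_m^{1/2}\|u_j\|\le e^{k-m^2/(4n)}D_j .$$
The frequencies $|m|>4k^{5/2}$ thus contribute $o(D_j)$ to this function and to its derivative. Bernstein's inequality for the remaining part shows that the derivative is at most $5k^{5/2}D_j$ in modulus. Since $|\tilde\theta-\theta|=O(\kappa)$, we obtain
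$$|a_n(u_j,\tilde\theta)-a_n(u_j,\theta)|\le Ck^{-1/2}D_j\le D_j/8 .\tag{21}$$

Take $\theta=\theta_j$ and $t=a_n(u_j,\theta)$. Then $u_{j+1}=u_j-tK_\theta$, and (19) gives
$$\mathcal E(u_{j+1})-\mathcal E(u_j)=-2t|\Lambda\theta|^na_n(u_j,\tilde\theta)+t^2W(\theta).$$
If $|t|\ge D_j/2$, then $t\,a_n(u_j,\tilde\theta)\ge\frac34t^2$ by (21), so the right side is at most $-\frac12t^2W(\theta)$. Otherwise it is at most $\frac54D_j^2$. Both cases give (20). ∎

**Lemma 6.** *Let a polynomial $w$ and a ball $B$ be given. For every sufficiently large even $k$ there are a function $h$ with $|h|_r\le2/k$ and a number $\eta>0$ such that (8) holds on every branch for every $f$ with $\|f-w-h\|\le\eta$.*

**Proof.** In this proof constants may also depend on $w$. Define $\delta$, $\lambda$ and $\sigma$ by
$$\delta=2^{-k/2}k^{-4r-1},\qquad \delta\lambda^{(d-1)/2}(\lambda k)^{2r}=1,\qquad \sigma=k^{-4}.$$
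Take $V$ from Lemma 1 with a fixed nonzero $\psi\in C_c^\infty(B)$ and $x_0=(0,k,0,\dots,0)$. Take $u$ from Lemma 5, and put
$$h=\delta(u+\sigma V),\qquad \eta=\delta/N .$$
Then $|h|_r\le\sqrt2/k+Ck^{-4}\le2/k$.

If $\|f-w-h\|\le\eta$, then $f/\delta=w/\delta+u+v$ with $\|v-\sigma V\|\le1/N$. If the line $x_0+\mathbf R\theta$ meets $B$, then $|\theta_1|\le C/k$, and so $W(\theta)\ge1-8k\theta_1^2\ge\frac12$. Lemma 1(a) therefore gives, for all $\theta$,
$$\|P_\theta v\|^2\le Ck^{-8}W(\theta)+CN^{-2}.\tag{22}$$

Fix a branch for $f$. With its operators $T_j$ put $w_j=T_j(w/\delta)$, $u_j=T_ju$ and $v_j=T_jv$. We use the following consequence of the triangle inequality: if $\theta$ maximizes $\|P_\theta(g+g')\|$, then
$$\|P_\theta g\|\ge\|g\|_D-2\|g'\|_D .\tag{23}$$

*The initial steps.* For $j\le k^{3/2}$, (3) gives $\|u_j+v_j\|_D\le3(1+\sqrt j)=o(k)$. The degree of $w_j$ is at most that of $w$. So if $j\le k^{3/2}$ and $\|w_j\|>k$, then (23) and Lemma 3 give $\|P_{\theta_j}w_j\|\ge c\|w_j\|$. At such a step $\|w_j\|$ decreases by a fixed factor. Since $\|w_0\|\le e^{Ck}$, there is $J\le Ck$ with $\|w_J\|\le k$.

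Put $\Phi_j=\mathcal E(u_j)+6\|w_j\|^2$. By (3), $\mathcal E(u_J)^{1/2}\le1+2\sqrt J$. Hence $\Phi_J\le7k^2$.

*The remaining steps.* We prove by induction that
$$\|v_j-v\|\le k^{-3/2},\qquad j\le N .\tag{24}$$
Assume this for all indices $i<j$. For these indices $\|v_i\|_D\le D_i/8$, by (22) and Lemma 5. The functions $w_i$ and $u_i$ involve different Hermite degrees. So $\|w_i+u_i\|_D\ge D_i$, and (23) gives
$$\|P_{\theta_i}w_i\|^2+\|P_{\theta_i}u_i\|^2\ge\tfrac9{16}D_i^2 .$$
In the second case of (20) it follows that
$$\|w_i\|^2-\|w_{i+1}\|^2=\|P_{\theta_i}w_i\|^2\ge D_i^2/4 .$$
Thus in both cases
$$\Phi_{i+1}\le\Phi_i-\frac{W(\theta_i)}{288k^2}.$$
We sum over $J\le i<j$, and use $W\le1$ for $i<J$. This gives $\sum_{i<j}W(\theta_i)\le Ck^4$. By (3) and (22),
$$\|v_j-v\|^2\le Ck^{-4}+C/N\le k^{-3},$$
which proves (24).

For $j\le N$ we now have $f_j/\delta=\sigma V+(w_j+u_j)+y$ with $\|y\|\le1$. The polynomial $w_j+u_j$ has degree at most $n\le\lambda$, and its norm is at most a fixed power of $\lambda$. Lemma 1(c) yields
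$$\|f_j\|_{L^1(B)}\ge c\,\delta\sigma A=c\,k^{-4}(\lambda k)^{-2r}\ge c\,k^{-4-2r}\delta^{2\beta}\ge c\,N^{-\beta}k^{-6r-11/2}.$$
Since $k\asymp\log N$, this implies (8) for large $k$. ∎

**Proof of Theorem 2.** Let $B_0,B_1,\dots$ be a sequence in which every ball with rational center and radius occurs infinitely often. Start with $w^{(0)}=0$.

Given the polynomial $w^{(i)}$, apply Lemma 6 to it and to $B_i$, obtaining $h_i$ and $\eta_i$. Take $k=k_i$ larger than all its previous values, and so large that
$$|h_i|_r\le2^{-i-1}\min\{1,\eta_0,\dots,\eta_{i-1}\}.$$
Let $\tilde h_i$ be the projection of $h_i$ onto the polynomials of a degree so high that $\|h_i-\tilde h_i\|\le\eta_i/2$. Then $|\tilde h_i|_r\le|h_i|_r$. Put $w^{(i+1)}=w^{(i)}+\tilde h_i$.

The function $f=\sum_i\tilde h_i$ satisfies $|f|_r\le1$, and $\|f-w^{(i)}-h_i\|\le\eta_i$ for every $i$. Every ball contains $B_i$ for infinitely many $i$, so Lemma 6 gives the theorem. ∎

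## Random Directions

The next proof uses a covariance recursion of the kind employed in [14]. Rotation invariance turns it into a scalar renewal equation.

**Lemma 7.** *For independent uniform directions and any $g\in L^2(\gamma)$,*
$$\mathbf E\int_{\mathbf S^{d-1}}\|P_\theta T_Ng\|^2d\theta\le\frac{2\|g\|^2}{N+1}.$$

**Proof.** Both sides are additive over the spaces $\mathcal H_n$, and the case $n=0$ is trivial. So let $g\in\mathcal H_n$, $n\ge1$, and $\|g\|=1$.

The operator $S=\int P_\theta\,d\theta$ on $\mathcal H_n$ is positive, has trace one, and commutes with rotations. Moreover $S\le I/d\le I/2$. For $n=1$ we have $S=I/d$. For $n\ge2$ the nonzero eigenvalues of $S$ are those of the kernel $(\theta\cdot\theta')^n$, and these are at most $\int|\theta_1|^nd\theta\le1/d$.

Put $Z_k=S(I-2S)^k$, so that $0\le Z_k\le I/(2k+2)$. The number $c_k=\langle Z_kK_\theta,K_\theta\rangle$ does not depend on $\theta$, and hence equals $\operatorname{tr}(SZ_k)$. Therefore
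$$0\le c_k\le\frac1{2k+2},\qquad \sum_{k\ge0}c_k=\frac12,\qquad \int(I-P_\theta)Z_k(I-P_\theta)\,d\theta=Z_{k+1}+c_kS .$$

Let $s_j=\mathbf E\langle ST_jg,T_jg\rangle=\mathbf E\|P_{\theta_j}T_jg\|^2$. Then $\sum s_j\le1$, and iteration of the last identity gives
$$s_N=\langle Z_Ng,g\rangle+\sum_{k<N}c_ks_{N-1-k}.$$
We multiply by $N+1$, and write $N+1=(k+1)+(N-k)$ inside the sum. The result is
$$(N+1)s_N\le\tfrac12+\tfrac12+\tfrac12\max_{j<N}(j+1)s_j .$$
Since $s_0\le\frac12$, induction gives $(N+1)s_N\le2$. ∎

**Proof of Theorem 3.** Split $f$ into the dyadic blocks $f^{(l)}$ used in Lemma 2. By (10), Lemma 7 and the bound $\|T_Nf^{(l)}\|\le\|f^{(l)}\|$,
$$\big(\mathbf E\|T_Nf^{(l)}\|_{(1)}^2\big)^{1/2}\le C2^{-lr}\min\{1,\ 2^{l(d-1)/4}N^{-1/2}\}.$$
We sum over $l$, splitting at $2^l=N^{2/(d-1)}$, and apply (9). ∎

## Appendix

**Proof of Lemma 1.** (a) Use Euclidean coordinates $y$ on the hyperplane $x\cdot\theta=t$. Let $y_0$ be its intersection with the line $x_0+\mathbf R\theta$, and let $\Psi$ be the restriction of $\psi$. On the hyperplane $|x-x_0|^2$ equals $|y-y_0|^2$ plus a constant. The Fresnel formula gives
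$$A\int\Psi(y)e^{i\lambda|y-y_0|^2}dy=c_d\int\hat\Psi(\xi)\,e^{i\xi\cdot y_0}e^{-i|\xi|^2/(4\lambda)}d\xi ,$$
where $c_d$ is a complex constant. Expand the last exponential to $k$ terms. The main terms are constant multiples of $\lambda^{-l}\Delta^l\Psi(y_0)$, $l<k$, and the remainder is $O(\lambda^{-k}\|\psi\|_{C^{2k+d}})$.

With $k=1$ we see that the expression is bounded. If the line misses $\operatorname{supp}\psi$, all the main terms vanish, and $k$ is arbitrary. Only a fixed bounded range of $t$ occurs in (2), so (a) follows.

(b) Apply (4) with $\omega=\lambda(1+|x_0|)$.

(c) The operator
$$\frac{x-x_0}{2i\lambda|x-x_0|^2}\cdot\nabla$$
preserves $e^{i\lambda|x-x_0|^2}$. On $\operatorname{supp}\psi$ its coefficients and their derivatives are $O(1/\lambda)$. Integrating by parts $k$ times and using (5), we get
$$|\langle g,V\rangle|\le C_kA\lambda^{-k/2}\|g\|,$$
which is at most $1$ for a suitable fixed $k$. The same device, applied to the oscillating part of the squared cosine, gives $\|V\|^2=A^2(\frac12\|\psi\|^2+o(1))$. Hence
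$$\langle\sigma V+g+y,V\rangle\ge c\sigma A^2-1-CA\ge\tfrac12c\sigma A^2 .$$
Since $V$ is supported in $B$ and $|V\gamma|\le CA$, this proves (c). ∎

**Proof of Theorem 4.** If $|f|_r\le1$, some $j<N$ has $\|f_j\|_D\le N^{-1/2}$. For every positive $\tau<2/p-1$ we have $\tau<2\beta$. So (9) and Lemma 2 give $\|f_j\|_{L^p(\gamma)}\le CN^{-\tau/2}$. This is the upper bound.

For the lower bound fix $\epsilon>0$ and a nonzero smooth $\psi$ supported in the unit ball. Put $\lambda=N^\epsilon$, define $R>0$ by $e^{\pi R^2}=N^{1+\epsilon}$, and let
$$u(x)=\gamma(x)^{-1}\psi(x_1-R,x_2,\dots,x_d)\cos\lambda x_2 .$$
On the support of $u$ we have $\gamma^{-1}=N^{1+\epsilon+o(1)}$. Let $p'$ be the conjugate exponent of $p$. Direct estimation, and (4) with $\omega=\lambda$, give
$$\|u\|^2=N^{1+\epsilon+o(1)},\qquad \|u\|_{L^{p'}(\gamma)}\le N^{(1+\epsilon)/p+o(1)},\qquad |u|_r\le N^{(1+\epsilon)/2+2r\epsilon+o(1)} .$$

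We claim that $\|u\|_D\le C$. If $|\theta_1|\le1/R$, the profile (2) is bounded and supported in $[-2,2]$. Otherwise the gradient of $x_2$ along the hyperplane $x\cdot\theta=t$ has length at least $|\theta_1|>1/R$. The integral in (2) is then $O((R/\lambda)^M)$ for every $M$. This outweighs the factor $e^{\pi t^2}$, which is at most $N^{1+\epsilon+o(1)}$ on the support of the profile. The claim follows.

By (3), the residuals satisfy $\|u_j-u\|\le C\sqrt N\le\|u\|/2$ for $j\le N$, on every branch. Hence $\langle u_j,u\rangle\ge\|u\|^2/2$, and Hölder's inequality gives
$$\frac{\|u_j\|_{L^p(\gamma)}}{|u|_r}\ge N^{-(1+\epsilon)(1/p-1/2)-2r\epsilon-o(1)} .$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎
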